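# Separating the Lévy area correction from the drift with filtered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The white noise limit of a differential equation with multiplicative colored noise has drift $h+b$, where $h$ is the original drift and $b$ is the Lévy area correction. Estimators built on the limit equation recover only the sum. We show that the two terms can be estimated separately from one trajectory, in any dimension, when both the noise coefficient and the Ornstein–Uhlenbeck noise are unknown and the noise has more components than the data. The estimator uses third cumulants of exponentially filtered data. For correlation time $\varepsilon^2$ and observation time $T$, its error is of order $(\varepsilon^2+T^{-1/2})^{1-\kappa}$, with $\kappa>0$ arbitrarily small. We also exhibit two models with the same limit equation and different corrections. Observations with time step $\Delta$ distinguish them when $T\gg\Delta^2/\varepsilon^4$, and no test does so when $T\ll\Delta^2/\varepsilon^4$.

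## 1 Introduction

Rapidly fluctuating multiplicative noise produces systematic motion. As its correlation time vanishes, the drift $h$ of the system is replaced by $h+b$, where $b$ contains the Stratonovich term and, for irreversible noise, a term generated by the Lévy area [8, Section 5.1]. The two parts have different meanings. If the noise amplitude is doubled, then $h$ is unchanged and $b$ is multiplied by four. In experiments they are the true and the noise-induced force [11], and for a tracer in a random flow they are the mean current and the Stokes drift.

Fitting a limit equation to multiscale data is delicate, because the maximum likelihood estimator is biased [10]. An exponential filter that removes the bias was introduced in [1]. Pavliotis, Reich and Zanoni [9] adapted it to colored noise. For a planar example with multiplicative noise, they proved that their estimators converge to the coefficients of $h+b$. The correction is thus learned as part of a sum. We ask whether it can be learned by itself: *does a trajectory reveal which part of its drift is caused by the noise?*

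The closest earlier works concern cases in which this difficulty does not arise. Lehle and Peinke [7] and Willers and Kamps [12] reconstruct scalar equations with scalar Ornstein–Uhlenbeck noise, where $b$ is determined by the effective diffusivity. Dieball, Rydin Gorjão, Lehnertz and Witthaut [4] treat scalar additive noise, where $b=0$, and name multiplicative noise, several correlation times and higher dimensions as extensions. If the noise and the data have the same dimension, then position and velocity form a Markov process, to which methods for second-order systems such as [3] can be applied at fixed correlation time. In general the noise has hidden components. Moreover, $b$ is not determined by the limit equation, even together with the covariance function of the forcing at every point (Example 2.3). We are not aware of an identifiability result for $b$ in this setting.

Our main result is that the answer is nevertheless positive, at a rate which does not deteriorate in the white noise limit (Theorem 3.3). The information lies in a skewness of order $\varepsilon$ of the velocity on the time scale $\varepsilon^2$. Detecting a weak nonlinearity through third moments is an old idea [5]. The new point is that these moments always determine $b$, although they may fail to determine the spatial variation of the noise (Theorem 3.1). We prove this by finding all solutions of a functional equation. We then identify, in an example, the exact order of the sampling step at which this information is lost (Theorem 3.5).

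**Outline.** Section 2 describes the model, and Section 3 presents the estimator and the results. Section 4 contains the convergence analysis, and Section 5 the proof of the sampling threshold. Section 6 discusses limitations and open questions.

## 2 Problem setting

As in [9], we consider $X_t\in\mathbb R^d$ and $Y_t\in\mathbb R^n$ solving
$$
dX_t=h(X_t)\,dt+\frac1\varepsilon g(X_t)Y_t\,dt,\qquad dY_t=-\frac{A}{\varepsilon^2}Y_t\,dt+\frac\sigma\varepsilon\,dW_t, \tag{2.1}
$$
where the eigenvalues of $A$ have positive real parts and $\sigma\sigma^\top$ is positive definite. After a linear change of $Y$, its invariant law is $\mathcal N(0,I)$, so that $\sigma\sigma^\top=A+A^\top$. We take $X_0=0$ and $Y$ stationary. Only $(X_t)_{t\in[0,T]}$ is observed, and $h,g,A,\sigma$ are unknown. Throughout, $\varepsilon\le1\le T$.

**Assumption 2.1.** The functions $h$ and $g$ are smooth and $2\pi$-periodic in each variable, and $g(x)$ has rank $d$ for all $x$. We know $n$ and a constant $M$ such that $A+A^\top\ge(2/M)I$ and the operator norms of $A$, $g(x)$ and $\partial_lg(x)$ are at most $M$.

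**Remark 2.2.** An upper bound on $n$ suffices, since we can add independent noise components and zero columns to $g$. Likewise, only the order of magnitude of $\varepsilon$ is needed. Replacing $(\varepsilon,g,A,\sigma)$ by $(c\varepsilon,cg,c^2A,c\sigma)$ changes neither $X$ nor the quantities to be estimated.

Let $e_1,\dots,e_d$ be the canonical basis. The white noise limit of $X$ has generator
$$
\mathcal L=(h+b)\cdot\nabla+gA^{-1}g^\top:\nabla^2,\qquad b=\sum_l(\partial_lg)A^{-1}g^\top e_l .
$$
This operator is uniformly elliptic, so it has a smooth positive invariant density $\rho$ on the torus $\mathbb T^d$. Following [9], we call $b$ the Lévy area correction. The part of $b$ which is not of Stratonovich type is
$$
b^{\mathrm a}=\frac12\sum_l(\partial_lg)(A^{-1}-A^{-\top})g^\top e_l .
$$

**Example 2.3.** Let $d=n=2$, $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, $A=I+\gamma J$ with $\gamma\ne0$, and $\sigma=\sqrt2I$. Consider
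$$
\text{model 0:}\quad g=I,\quad h=0;\qquad\qquad\text{model 1:}\quad g(x)=e^{x_1J},\quad h=-JA^{-1}e_1 .
$$
In model 0 we have $b=b^{\mathrm a}=0$. In model 1 we have $b=-h\neq0$ and $b^{\mathrm a}=\gamma e_1/(1+\gamma^2)$. Yet both models converge to the same driftless Brownian motion, and at each fixed $x$ the forcing $g(x)Y$ has the same law in both.

## 3 Estimation of the drift and of the correction

### 3.1 The filtered data approach

We use the exponential filter of [1, 9],
$$
Z_t^\delta=\int_0^t\frac1\delta e^{-(t-s)/\delta}X_s\,ds .
$$
There the width $\delta$ is large compared with the correlation time, so as to suppress the fast scale. We instead take several widths of the order of the correlation time, and keep what the filter removes. Fix $N\ge56n^2$ and set
$$
R_t^k=\frac{X_t-Z_t^{\varepsilon^2/k}}{\varepsilon},\qquad R_t=(R^1_t,\dots,R_t^N)\in\mathbb R^{dN}.
$$
Fix $\kappa\in(0,1)$, and define
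$$
\eta=\varepsilon^2+T^{-1/2},\qquad m_0=\lceil\eta^{-\kappa/(d+5)}\rceil,\qquad \phi(x)=(2\pi)^{-d}\sum_{m\in\mathbb Z^d,\ |m|\le m_0}e^{im\cdot x}.
$$
For a process $F$ write $\langle F\rangle=T^{-1}\int_0^TF_t\,dt$. The local averages at $x$ are
$$
\widehat\rho(x)=\langle\phi(x-X)\rangle,\qquad\widehat E_x[F]=\langle\phi(x-X)F\rangle/\widehat\rho(x).
$$
With $\alpha,\beta,\gamma$ indexing the components of $R$, our statistics are
$$
\widehat j(x)=\widehat E_x[\dot X],\qquad\widehat\Gamma_{\alpha\beta}(x)=\widehat E_x[R_\alpha R_\beta],\qquad
\widehat\Upsilon_{\alpha\beta\gamma}(x)=\frac1\varepsilon\Big(\widehat E_x[R_\alpha R_\beta R_\gamma]-\sum_{\rm cyc}\widehat E_x[R_\alpha]\widehat\Gamma_{\beta\gamma}(x)\Big).
$$

To describe their limits, let $\Theta$ be the compact set of tuples $\vartheta=(\mathsf g,\mathsf g_1,\dots,\mathsf g_d,\mathsf A)$, with $\mathsf g,\mathsf g_l\in\mathbb R^{d\times n}$ and $\mathsf A\in\mathbb R^{n\times n}$, which satisfy the bounds involving $M$ in Assumption 2.1. The true local parameter is $\vartheta_x=(g(x),\partial_1g(x),\dots,\partial_dg(x),A)$.

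Let $\Phi(u)=e^{-\mathsf Au}$ and $\Phi(-u)=\Phi(u)^\top$ for $u\ge0$. For $u\in\mathbb R$ define two matrices and a trilinear form on $\mathbb R^d$ by
$$
C(u)=\mathsf g\Phi(u)\mathsf g^\top,\qquad G(u)=\int_0^uC(t)\,dt,\qquad K(u)[p,q,r]=\sum_lr_l\,p^\top\mathsf g_l\Phi(u)\mathsf g^\top q .
$$
Thus $C$ is the covariance of the forcing at a point, and $K$ is the covariance between its gradient and itself. Set
$$
K^+(u)[p,q,r]=K(u)[p,q,r]+K(-u)[q,p,r],\qquad p\cdot\operatorname{tr}K(u)=\sum_lK(u)[p,e_l,e_l].
$$
For $\vartheta=\vartheta_x$, the form $K^+$ is the gradient of $C$ with respect to $x$, and
$$
b(x)=\int_0^\infty\operatorname{tr}K(u)\,du,\qquad b^{\mathrm a}(x)=\frac12\int_{\mathbb R}\operatorname{sign}(u)\operatorname{tr}K(u)\,du. \tag{3.1}
$$
Summing over the permutations $(i,j,k)$ of $(1,2,3)$, define the bilinear expression
$$
\mathcal M(C,K)(s_1,s_2,s_3)[p_1,p_2,p_3]=\sum_{(i,j,k)}K(s_i-s_j)\big[p_i,\,p_j,\,(G(s_i-s_k)-G(-s_k))p_k\big]. \tag{3.2}
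$$
For a function $f$ on $(-\infty,0]^\ell$ with $\ell=2$ or $3$, let $\mathcal Tf$ be the array of the integrals $\int e^{k\cdot s}f(s)\,ds$, $k\in\{1,\dots,N\}^\ell$. For a function of one variable, $\mathcal Tf$ means $\mathcal T$ applied to $f(s_1-s_2)$. We will show that $(\widehat\Gamma,\nabla\widehat\Gamma,\widehat\Upsilon)(x)$ approximates $\Psi(\vartheta_x)$, where
$$
\Psi(\vartheta)=\big(\mathcal TC,\ \mathcal TK^+,\ \mathcal T\mathcal M(C,K)\big).
$$
Accordingly, let $\widehat\vartheta$ be a measurable minimizer over $\Theta$ of $|\Psi(\vartheta)-(\widehat\Gamma,\nabla\widehat\Gamma,\widehat\Upsilon)(x)|$. Our estimators are
$$
\widehat b(x)=\sum_l\widehat{\mathsf g}_l\widehat{\mathsf A}^{-1}\widehat{\mathsf g}^\top e_l,\qquad
\widehat h(x)=\widehat j(x)+\widehat{\mathsf g}\widehat{\mathsf A}^{-1}\Big(\widehat{\mathsf g}^\top\frac{\nabla\widehat\rho(x)}{\widehat\rho(x)}+\sum_l\widehat{\mathsf g}_l^\top e_l\Big). \tag{3.3}
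$$
We obtain $\widehat b^{\mathrm a}$ from $\widehat b$ by replacing $\widehat{\mathsf A}^{-1}$ with its antisymmetric part. All estimators are set to zero if $\widehat\rho(x)=0$.

### 3.2 Identifiability and rate of convergence

The map $\Psi$ is not injective, and $\widehat\vartheta$ need not converge. The following result shows that the quantities entering (3.3) are still determined in a stable way. We write $\|f\|=\sup_ue^{|u|/(2M)}|f(u)|$.

**Theorem 3.1.** *Let $\vartheta\in\Theta$ with $\mathsf g$ of rank $d$. There is a constant $c$ such that, for every $\vartheta'\in\Theta$ with associated functions $C'$ and $K'$,*
$$
\|C'-C\|+\|K'^+-K^+\|+\|\operatorname{tr}K'-\operatorname{tr}K\|\le c\,|\Psi(\vartheta')-\Psi(\vartheta)| .
$$

**Remark 3.2.** The trace cannot be removed. For $d=n=3$ and $\mathsf g=\mathsf A=I$, the choices $\mathsf g_l=0$ and $\mathsf g_lp=e_l\times p$ give different forms $K$ but the same $\Psi$. Proposition 4.3 describes all such ambiguities.

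For reversible noise there is a closed formula. Indeed,
$$
\mathcal M(u,0,0)[p,q,r]=K(u)[p,q,G(u)r]+K(u)[p,r,G(u)q].
$$
If $A$ is symmetric, then $K$ is even and $G(u)$ is symmetric and invertible for $u\ne0$. Hence
$$
p\cdot b(x)=\frac12\int_{-\infty}^0\sum_l\mathcal M(u,0,0)[p,e_l,G(u)^{-1}e_l]\,du ,
$$
a formula of Green–Kubo type in terms of third cumulants of the velocity.

We can now state the main result. It requires no relation between $\varepsilon$ and $T$.

**Theorem 3.3.** *Let Assumption 2.1 hold and let $x\in\mathbb T^d$. There is a constant $c$, independent of $\varepsilon$ and $T$, such that*
$$
\mathbb E\Big[1\wedge\Big(|\widehat h(x)-h(x)|+|\widehat b(x)-b(x)|+|\widehat b^{\mathrm a}(x)-b^{\mathrm a}(x)|\Big)\Big]\le c\,\big(\varepsilon^2+T^{-1/2}\big)^{1-\kappa}.
$$

**Remark 3.4.** For $T\le\varepsilon^{-4}$ the bound is of order $T^{-(1-\kappa)/2}$. For $h$ this is optimal up to $\kappa$, even if the noise is known. To see this, take $g=A=I$ and $h$ constant. By Girsanov's theorem, the relative entropy with respect to the model $h=0$ is $|h|^2(T/4+\varepsilon^2/2)$.

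### 3.3 Observations on coarser time scales

The estimator resolves the correlation time. The next theorem quantifies what is lost otherwise.

**Theorem 3.5.** *Consider the two models of Example 2.3 as $\varepsilon\to0$. Suppose that $\Delta/\varepsilon^2\to\infty$, that $\Delta\le\varepsilon^a$ for some fixed $a>0$, and that $\delta\ge\Delta$. Let $P^0$ and $P^1$ be the laws of*
$$
(X_{j\Delta},\ \dot X_{j\Delta},\ Z^\delta_{j\Delta})_{0\le j\le T/\Delta}
$$
*in the two models.*

*(i) If $T\varepsilon^4/\Delta^2\to0$, then $d_{\rm TV}(P^0,P^1)\to0$. Hence no estimator of $h$, $b$ or $b^{\mathrm a}$ based on these data is consistent in both models.*

*(ii) If $T\varepsilon^4/\Delta^2\to\infty$, then $d_{\rm TV}(P^0,P^1)\to1$, even if only the positions are observed.*

For instance, let $T=\varepsilon^{-\lambda}$ with $0<\lambda<4$, the regime considered for asymptotic normality in [9]. Then Theorem 3.3 gives an almost parametric rate, whereas separation is impossible at any step $\Delta=\varepsilon^a$ with $0<a<2-\lambda/2$.

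## 4 Convergence analysis

We first compute the limits of the statistics. We then solve the functional equation behind Theorem 3.1, and finally prove the main results. Constants $c$ do not depend on $\varepsilon$ or $T$. In this section, $O(\cdot)$ for random variables refers to the $L^2$ norm.

### 4.1 Ergodic properties

We use the classical perturbed test function method [2], together with a parity argument. Write $\partial_rg=\sum_lr_l\partial_lg$. Define $U^k$ and $S^k$ by
$$
\dot U^k=\varepsilon^{-2}(Y-kU^k),\qquad U_0^k=0,\qquad R^k=g(X)U^k+\varepsilon S^k. \tag{4.1}
$$
Since $\dot R^k=\varepsilon^{-1}h+\varepsilon^{-2}(gY-kR^k)$, we have $S_0^k=0$ and
$$
\dot S^k=\varepsilon^{-2}\big(h-(\partial_{gY}g)U^k-kS^k\big)-\varepsilon^{-1}(\partial_hg)U^k .
$$
By variation of constants, all moments of $Y,U,S$ are bounded uniformly in $t$ and $\varepsilon$. The generator of $(X,Y,U,S)$ is $\varepsilon^{-2}\mathcal L_0+\varepsilon^{-1}\mathcal L_1+\mathcal L_2$, where
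$$
\begin{aligned}
\mathcal L_0&=-A\mathsf y\cdot\nabla_{\mathsf y}+A:\nabla_{\mathsf y}^2+\sum_k(\mathsf y-k\mathsf u^k)\cdot\nabla_{\mathsf u^k}+\sum_k\big(h-(\partial_{g\mathsf y}g)\mathsf u^k-k\mathsf s^k\big)\cdot\nabla_{\mathsf s^k},\\
\mathcal L_1&=g\mathsf y\cdot\nabla_x-\sum_k(\partial_hg)\mathsf u^k\cdot\nabla_{\mathsf s^k},\qquad\qquad\mathcal L_2=h\cdot\nabla_x .
\end{aligned}
$$
For fixed $x$, the stationary process generated by $\mathcal L_0$ is explicit. If $\bar Y$ is the two-sided stationary noise with $\varepsilon=1$, then
$$
\bar U^k_t=\int_{-\infty}^te^{k(s-t)}\bar Y_s\,ds,\qquad\bar S_0^k=\frac hk+\int_{-\infty}^0e^{ks}(\partial_{I_s}g)\bar Y_s\,ds,\qquad I_s=\int_0^sg\bar Y_t\,dt. \tag{4.2}
$$

Let $F$ be a polynomial in $(\mathsf y,\mathsf u,\mathsf s)$ of bounded degree, with smooth periodic coefficients in $x$. Denote by $|F|_j$ the largest $C^j$ norm of its coefficients, and by $\bar F(x)$ its stationary mean under $\mathcal L_0$.

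Give the variables $\mathsf y,\mathsf u,\mathsf s$ the weights $1,2,4$. The three linear damping terms in $\mathcal L_0$ preserve the weight of a monomial, and all other terms lower it. On polynomials of bounded weight, $\mathcal L_0$ is therefore a block triangular matrix which is smooth in $x$. Its spectrum is independent of $x$, and consists of a simple eigenvalue $0$ and eigenvalues with negative real parts. Hence
$$
\chi_F=\int_0^\infty e^{t\mathcal L_0}(F-\bar F)\,dt
$$
is a polynomial with $-\mathcal L_0\chi_F=F-\bar F$ and $|\chi_F|_j+|\bar F|_j\le c|F|_j$.

We call $F$ even or odd according to its parity under $(\mathsf y,\mathsf u,\mathsf s)\mapsto(-\mathsf y,-\mathsf u,\mathsf s)$. The operators $\mathcal L_0$ and $\mathcal L_2$ preserve parity, and $\mathcal L_1$ reverses it. If $F$ is odd, then $\bar F=0$.

**Lemma 4.1.** *The following estimates hold.*

*(i) If $F$ is odd, then $\langle F\rangle=O(\varepsilon|F|_1)$.*

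*(ii) If $F$ is even, then $\langle F\rangle=\int\bar F\rho\,dx+O(\eta|F|_3)$.*

*(iii) If $F$ is odd and independent of $\mathsf s$, then, with $\nu=g^\top\nabla\log\rho+\sum_l(\partial_lg)^\top e_l$,*
$$
\varepsilon^{-1}\langle F\rangle=-\int_{\mathbb T^d}\int_0^\infty\mathbb E\big[(\nu(x)\cdot\bar Y_0)F(x,\bar Y_t,\bar U_t)\big]\,dt\,\rho(x)\,dx+O(\eta|F|_4).
$$

*Proof.* Itô's formula for $\chi_F$ and the moment bounds give
$$
\langle F\rangle=\langle\bar F\rangle+\varepsilon\langle\mathcal L_1\chi_F\rangle+\varepsilon^2\langle\mathcal L_2\chi_F\rangle+O(\varepsilon T^{-1/2}|F|_0). \tag{4.3}
$$
This proves (i). If $F$ is even, then $\mathcal L_1\chi_F$ is odd, so (4.3) and (i) yield
$$
\langle F\rangle=\langle\bar F\rangle+O(\eta|F|_2). \tag{4.4}
$$
If $F$ is odd, we divide (4.3) by $\varepsilon$, and apply (4.4) to $\mathcal L_1\chi_F$ and (i) to $\mathcal L_2\chi_F$. We get
$$
\varepsilon^{-1}\langle F\rangle=\langle\overline{\mathcal L_1\chi_F}\rangle+O(\eta|F|_3). \tag{4.5}
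$$

It remains to average functions $\psi$ of $x$ alone. By elliptic theory on the torus, $\mathcal Lf=\psi-\int\psi\rho$ has a solution with $|f|_4\le c|\psi|_3$. For $F=g\mathsf y\cdot\nabla f$ we have $\chi_F=gA^{-1}\mathsf y\cdot\nabla f$ and $\overline{\mathcal L_1\chi_F}=\mathcal Lf-h\cdot\nabla f$. By the chain rule and (4.5),
$$
\frac{f(X_T)-f(X_0)}T=\langle h\cdot\nabla f\rangle+\varepsilon^{-1}\langle F\rangle=\langle\mathcal Lf\rangle+O(\eta|f|_4).
$$
Thus $\langle\psi\rangle=\int\psi\rho+O(\eta|\psi|_3)$, and (4.4) gives (ii).

In case (iii), $\chi_F$ is independent of $\mathsf s$, so $\mathcal L_1\chi_F=g\mathsf y\cdot\nabla_x\chi_F$. The law of $(\bar Y,\bar U)$ does not depend on $x$, and $\nabla_x\cdot(\rho g\mathsf y)=\rho\,\nu\cdot\mathsf y$. Integrating by parts in $x$,
$$
\int\overline{\mathcal L_1\chi_F}\,\rho\,dx=-\int\mathbb E\big[(\nu\cdot\bar Y_0)\chi_F(x,\bar Y_0,\bar U_0)\big]\rho\,dx.
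$$
The claim follows from (4.5) and the definition of $\chi_F$. ∎

**Proposition 4.2.** *Let $F$ be one of the processes $1$, $\dot X$, $R_\alpha R_\beta$, $\varepsilon^{-1}R_\alpha$, $\varepsilon^{-1}R_\alpha R_\beta R_\gamma$. There is a smooth function $m_F$, independent of $\varepsilon$, such that for all smooth periodic $\psi$*
$$
\langle\psi(X)F\rangle=\int\psi\,m_F\,\rho\,dx+O(\eta|\psi|_4).
$$
*Denote these functions by $1,j,\Gamma_{\alpha\beta},m_\alpha,m_{\alpha\beta\gamma}$, and let $\Upsilon_{\alpha\beta\gamma}=m_{\alpha\beta\gamma}-\sum_{\rm cyc}m_\alpha\Gamma_{\beta\gamma}$. Then*
$$
j=h-gA^{-1}\nu,\qquad(\Gamma,\nabla\Gamma,\Upsilon)(x)=\Psi(\vartheta_x). \tag{4.6}
$$

*Proof.* The cases $F=1$ and $F=\dot X=h+\varepsilon^{-1}gY$ follow from Lemma 4.1(ii) and (iii), since $\int_0^\infty\mathbb E[\bar Y_t\bar Y_0^\top]\,dt=A^{-1}$.

Put $\bar R^k_t=g\bar U^k_t$. Let $P$ be a monomial in $R$, and expand $P(R)$ in powers of $\varepsilon$ using (4.1). Consecutive terms have opposite parities.

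If $P$ has degree two, the term of order $\varepsilon$ is odd, and it contributes $O(\varepsilon^2|\psi|_1)$ by Lemma 4.1(i). By (ii), $\Gamma$ is the covariance of $\bar R_0$, which is $\mathcal TC$. Differentiating in $x$ gives $\nabla\Gamma=\mathcal TK^+$.

If $P$ has degree one or three, we apply (iii), (ii) and (i), in this order, to the first three terms of $\varepsilon^{-1}\psi P(R)$. The remaining term is $O(\varepsilon^2|\psi|_0)$. Gaussian integration by parts gives
$$
\mathbb E[(\nu\cdot\bar Y_0)P(\bar R_t)]=\mathbb E[(\nu\cdot\bar Y_0)\bar R_t]\cdot\mathbb E[\nabla P(\bar R_0)].
$$
Therefore
$$
m_F=\mathbb E\big[\nabla P(\bar R_0)\cdot(\bar S_0+\mu)\big],\qquad\mu=-\int_0^\infty\mathbb E[(\nu\cdot\bar Y_0)\bar R_t]\,dt .
$$
The deterministic shift $\mu$ cancels in the cumulant, and
$$
\Upsilon_{\alpha\beta\gamma}=\sum_{\rm cyc}\operatorname{Cov}\big(\bar S_{0,\alpha},\,\bar R_{0,\beta}\bar R_{0,\gamma}\big).
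$$
We insert (4.2) and note that $\mathbb E[I_{s_1}\,(p\cdot g\bar Y_{s_3})]=(G(s_1-s_3)-G(-s_3))p$. By Wick's formula, the covariance of $p_1\cdot(\partial_{I_{s_1}}g)\bar Y_{s_1}$ and $(p_2\cdot g\bar Y_{s_2})(p_3\cdot g\bar Y_{s_3})$ is the sum of the two terms with $i=1$ in (3.2). Hence $\Upsilon=\mathcal T\mathcal M(C,K)$. ∎

### 4.2 The functional equation

Suppose that $K$ is a continuous family of trilinear forms with $K^+=0$, and that $\mathcal M(C,K)=0$ on $(-\infty,0]^3$. In (3.2), the terms $(i,j,k)$ and $(j,i,k)$ then add up to
$$
K(s_i-s_j)[p_i,p_j,(G(s_i-s_k)-G(s_j-s_k))p_k].
$$
Take $s_1-s_2=u\ge0$ and $s_2-s_3=v\ge0$, and write $w=u+v$. Since $G(-u)=-G(u)^\top$, we obtain $\mathcal E(K,C)=0$, where
$$
\begin{aligned}
\mathcal E(K,C)={}&K(u)[p,q,(G(w)-G(v))r]+K(v)[q,r,(G(w)-G(u))^\top p]\\
&+K(w)[p,r,(G(u)+G(v)^\top)q].
\end{aligned}
$$
With $\Sigma=C(0)^{-1/2}$, we may replace $C$ by $\Sigma C\Sigma$ and $K[p,q,r]$ by $K[\Sigma p,\Sigma q,\Sigma^{-1}r]$. This preserves both the equation and the condition $\operatorname{tr}K=0$, so we can assume $C(0)=I$.

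**Proposition 4.3.** *Let $C$ and $K$ be real analytic on $[0,\infty)$. Suppose that $C(0)=I$, that $B=-C'(0)$ has positive definite symmetric part, and that $\mathcal E(K,C)=0$ for all $u,v\ge0$ and all $p,q,r$. Then $K(u)$ is an alternating form for every $u$, and*
$$
K(u)[p,q,r]=K(0)[C(u)^\top p,q,r].
$$
*In particular, $\operatorname{tr}K=0$. Moreover, $K=0$ unless, in some orthonormal basis, $C$ is block diagonal with a block $e^{-\beta u}I$ of size at least three.*

*Proof.* We compare Taylor coefficients at $u=v=0$. The expression $\mathcal E$ is bilinear, and for a form $\omega$ and a matrix $H$,
$$
\begin{aligned}
(j+1)\,\mathcal E(u^i\omega,u^jH)={}&u^i(w^{j+1}-v^{j+1})\,\omega[p,q,Hr]+v^i(w^{j+1}-u^{j+1})\,\omega[q,r,H^\top p]\\
&+w^i\,\omega[p,r,(u^{j+1}H+v^{j+1}H^\top)q].
\end{aligned}\tag{4.7}
$$
Call a polynomial of degree $k$ *pure* if it is a linear combination of $u^k,v^k,w^k$. These three powers are linearly independent for $k\ge2$. The polynomial (4.7) is pure when $i=0$ or $j=0$.

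*Step 1: the lowest degrees.* Let $\tau=K(0)$. The terms of degree one give
$$
u\,\tau[p,q,r]+v\,\tau[q,r,p]+(u+v)\,\tau[p,r,q]=0 .
$$
Thus $\tau$ changes sign under two different transpositions, and is alternating.

Next, let $m\ge1$ and suppose that $\mathcal E(u^m\omega,I)+\mathcal E(\tau,u^mH)=0$. Taking the coefficient of $u^{m+1}$ in the basis of pure polynomials, we find
$$
(m+1)\,\omega[p,q,r]=\tau[H^\top p,q,r]+\tau[p,Hq,r]. \tag{4.8}
$$
In particular, the terms of degree two show that $K_1=K'(0)$ satisfies
$$
-2K_1[p,q,r]=\tau[B^\top p,q,r]+\tau[p,Bq,r].
$$
The terms of degree three show that $\mathcal E(uK_1,uB)$ is pure. Its coefficients of $u^2v$ and $uv^2$ are therefore equal, that is,
$$
2K_1[p,q,Br]-2K_1[q,r,B^\top p]+K_1[p,r,(B-B^\top)q]=0 .
$$
Substituting $K_1$ and using that $\tau$ is alternating, we obtain
$$
\tau[p,(B+B^\top)q,Br]=\tau[B^\top p,(B+B^\top)q,r].
$$
Since $B+B^\top$ is invertible, applying $B$ to one argument of $\tau$ is the same as applying $B^\top$ to any other. In particular,
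$$
\tau[Bp,q,r]=\tau[p,B^\top q,r]=\tau[p,q,Br]=\tau[B^\top p,q,r].
$$
So applying either $B$ or $B^\top$ to any one argument gives the same alternating form, which we call $\tau_1$.

*Step 2: an explicit solution.* Let $E_0=\{p:\tau[p,\cdot,\cdot]=0\}$ and $E=E_0^\perp$, with orthogonal projections $\Pi_0$ and $\Pi$. By Step 1, both $B$ and $B^\top$ preserve $E_0$, and hence also $E$. The range of $B-B^\top$ lies in $E_0$, so $B$ is symmetric and positive definite on $E$. Define
$$
C^*(u)=e^{-uB}\Pi+\Pi_0C(u)\Pi_0,\qquad K^*(u)[p,q,r]=\tau[e^{-uB}p,q,r].
$$
On three eigenvectors of $B$ in $E$, the form $\tau$ vanishes unless they share the same eigenvalue. Hence $K^*(u)$ is alternating.

We claim that $\mathcal E(K^*,C^*)=0$. Every term vanishes if one of $p,q,r$ lies in $E_0$, or if they are eigenvectors in $E$ without a common eigenvalue. For a common eigenvalue $\beta$, the claim is the identity
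$$
e^{-\beta u}(e^{-\beta v}-e^{-\beta w})+e^{-\beta v}(e^{-\beta u}-e^{-\beta w})=e^{-\beta w}(2-e^{-\beta u}-e^{-\beta v}).
$$
Consequently,
$$
\mathcal E(K-K^*,C)+\mathcal E(K^*,C-C^*)=0. \tag{4.9}
$$
We also have $K^*=\tau-u\tau_1+O(u^2)$ and $C-C^*=O(u^2)$.

*Step 3: there are no other solutions.* Suppose that $C-C^*=u^mH+O(u^{m+1})$ with $m\ge2$ and $H\ne0$. By construction, $\Pi_0H\Pi_0=0$. Applying (4.8) to the successive degrees of (4.9), we find $K-K^*=u^m\omega+O(u^{m+1})$, with $\omega$ given by (4.8).

The terms of degree $m+2$ in (4.9) now show that $\mathcal E(u^m\omega,uB)+\mathcal E(u\tau_1,u^mH)$ is pure. Put
$$
t_1=\tau_1[H^\top p,q,r],\quad t_2=\tau_1[p,Hq,r],\quad t_2'=\tau_1[p,H^\top q,r],\quad t_3=\tau_1[p,q,Hr].
$$
By (4.7) and (4.8),
$$
\begin{aligned}
2(m+1)\,\mathcal E(u^m\omega,uB)={}&u^{m+1}(w+v)(t_1+t_2)+v^{m+1}(w+u)(t_2'+t_3)\\&-w^m(u^2+v^2)(t_1+t_3),\\
2(m+1)\,\mathcal E(u\tau_1,u^mH)={}&2u(w^{m+1}-v^{m+1})t_3+2v(w^{m+1}-u^{m+1})t_1\\&-2w(u^{m+1}t_2+v^{m+1}t_2').
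\end{aligned}
$$
The sum of these expressions is
$$
u^{m+2}(t_1-t_2)+v^{m+2}(t_3-t_2')+w^{m+2}(t_1+t_3)-2w^m(u^2t_1+v^2t_3).
$$
Hence $w^m(u^2t_1+v^2t_3)=c_1u^{m+2}+c_2v^{m+2}+c_3w^{m+2}$ for some constants $c_i$.

As $m\ge2$, the polynomial $c_1u^{m+2}+c_2v^{m+2}$ is divisible by $(u+v)^2$, which forces $c_1=c_2=0$. The independence of $u^2,v^2,w^2$ then gives $t_1=t_3=0$ for all $p,q,r$. Since $B$ is invertible, $\tau_1$ has the same null space $E_0$ as $\tau$. Thus the ranges of $H$ and $H^\top$ lie in $E_0$, and $H=\Pi_0H\Pi_0=0$. This is a contradiction.

By analyticity, $C=C^*$. Applying (4.8) with $H=0$ to the successive degrees of (4.9) gives $K=K^*$, and all the assertions follow. ∎

### 4.3 Reduction to finitely many filters

Let $\mathcal F_\ell$ be the set of continuous tensor-valued functions $f$ on $\mathbb R$ such that, on $u\geq0$, both $f(u)$ and $f(-u)$ are annihilated by a common operator
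$$
\prod_{i=1}^\ell(\partial_u+\lambda_i),\qquad\operatorname{Re}\lambda_i\ge1/M,\quad|\lambda_i|\le M.
$$
The operator may depend on $f$. The set $\mathcal F_\ell$ is closed under scalar multiplication, and $\mathcal F_\ell+\mathcal F_{\ell'}\subset\mathcal F_{\ell+\ell'}$. By the Cayley–Hamilton theorem, $C,K,K^+\in\mathcal F_n$ for every $\vartheta\in\Theta$.

**Lemma 4.4.** *(i) The set $\{f\in\mathcal F_\ell:\|f\|\le1\}$ is compact for $\|\cdot\|$.*

*(ii) If $f\in\mathcal F_{3n}$ and $\mathcal Tf=0$, then $f=0$. If $C\in\mathcal F_n$, $K\in\mathcal F_{3n}$ and $\mathcal T\mathcal M(C,K)=0$, then $\mathcal M(C,K)=0$ on $(-\infty,0]^3$.*

*Proof.* (i) An element of $\mathcal F_\ell$ is determined by $\lambda=(\lambda_i)$ and by the vector $\iota$ of its one-sided derivatives of order less than $\ell$ at zero. It is linear in $\iota$ and bounded by $c|\iota|(1+|u|)^\ell e^{-|u|/M}$. Hence it depends continuously on $(\lambda,\iota)$ in the norm $\|\cdot\|$. By compactness of the range of $\lambda$, we have $|\iota|\le c\|f\|$, and (i) follows.

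(ii) Consider $\mathcal M(C,K)$ on the sector $0\ge s_1\ge s_2\ge s_3$, as a function of the gaps $-s_1$, $s_1-s_2$, $s_2-s_3$. In each gap it is annihilated by $\varpi(\partial)$, where
$$
\varpi(z)=\prod_{\lambda,\lambda'}(z+\lambda+\lambda').
$$
Here $\lambda$ runs over $0$ and the exponents of $K$, and $\lambda'$ runs over $0$ and the exponents of $C$. The degree of $\varpi$ is $(3n+1)(n+1)\le8n^2$.

The Laplace transform over the sector is therefore a rational function of $k$ with denominator $\varpi(k_1+k_2+k_3)\varpi(k_2+k_3)\varpi(k_3)$ and a numerator of smaller degree. Sum over the six sectors, and multiply by the seven factors $\varpi(\sum_{i\in I}k_i)$ with $\emptyset\neq I\subset\{1,2,3\}$. We obtain a polynomial of total degree less than $56n^2\le N$. If it vanishes on $\{1,\dots,N\}^3$, it vanishes identically, and we conclude by injectivity of the Laplace transform. The same argument with two gaps applies to $f(s_1-s_2)$. ∎

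### 4.4 Proof of the main results

*Proof of Theorem 3.1.* By Lemma 4.4, the continuous function $|\mathcal Tf|$ has a positive minimum on $\{f\in\mathcal F_{2n}:\|f\|=1\}$. This gives the bounds on $C'-C$ and $K'^+-K^+$.

For form-valued $f$, set $\mathcal Af=(\mathcal Tf^+,\mathcal T\mathcal M(C,f))$. This linear map is continuous for $\|\cdot\|$. Let $\mathcal N=\{f\in\mathcal F_{3n}:\mathcal Af=0\}$. Since $\mathsf g$ has rank $d$, the matrices $\mathsf g\mathsf g^\top$ and $\mathsf g(\mathsf A+\mathsf A^\top)\mathsf g^\top$ are positive definite. By Lemma 4.4(ii), Proposition 4.3 applies to each element of $\mathcal N$. It shows that $\mathcal N$ is a finite-dimensional linear space contained in $\mathcal F_n$, and that its elements have zero trace.

We claim that
$$
\operatorname{dist}(f,\mathcal N)\le c|\mathcal Af|\qquad\text{for all }f\in\mathcal F_{2n}. \tag{4.10}
$$
If not, we subtract nearest points of $\mathcal N$ and rescale, to get $f_i\in\mathcal F_{3n}$ with $\|f_i\|=\operatorname{dist}(f_i,\mathcal N)=1$ and $\mathcal Af_i\to0$. By Lemma 4.4(i), a subsequence converges to an element of $\mathcal N$ at distance one from $\mathcal N$, which is impossible.

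Finally, by bilinearity,
$$
\mathcal M(C,K'-K)=\mathcal M(C',K')-\mathcal M(C,K)+\mathcal M(C-C',K').
$$
Since $\|K'\|$ is bounded on $\Theta$, the transform of the last term is at most $c\|C-C'\|$. Hence $|\mathcal A(K'-K)|\le c|\Psi(\vartheta')-\Psi(\vartheta)|$. The trace vanishes on $\mathcal N$, so (4.10) gives the remaining bound. ∎

*Proof of Theorem 3.3.* We apply Proposition 4.2 to $\psi=\phi(x-\cdot)$ and to its first derivatives. Their $C^4$ norms are at most $cm_0^{d+5}\le c\eta^{-\kappa}$. Since $m_F\rho$ is smooth, its truncated Fourier series converges in $C^1$ faster than any power of $1/m_0$. Let $\zeta$ be the sum, over all the processes $F$ of Proposition 4.2, of
$$
\big|\langle\phi(x-X)F\rangle-(m_F\rho)(x)\big|+\big|\nabla_x\langle\phi(x-X)F\rangle-\nabla(m_F\rho)(x)\big|.
$$
Then $\zeta=O(\eta^{1-\kappa})$.

As $\rho(x)>0$, there is $c_0>0$ such that, on the event $\{\zeta\le c_0\}$, the statistics $\widehat j$, $\nabla\widehat\rho/\widehat\rho$ and $(\widehat\Gamma,\nabla\widehat\Gamma,\widehat\Upsilon)$ at $x$ are within $c\zeta$ of $j$, $\nabla\log\rho$ and $\Psi(\vartheta_x)$. The minimality of $\widehat\vartheta$ then gives $|\Psi(\widehat\vartheta)-\Psi(\vartheta_x)|\le c\zeta$.

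On this event, Theorem 3.1 and (3.1) bound the errors of $\widehat b$ and $\widehat b^{\mathrm a}$ by $c\zeta$. The same bound holds for $\widehat h$. Indeed, $h=j+gA^{-1}\nu$ by (4.6), and for every $\vartheta\in\Theta$
$$
\mathsf g\mathsf A^{-1}\mathsf g^\top=\int_0^\infty C\,du,\qquad\mathsf g\mathsf A^{-1}\sum_l\mathsf g_l^\top e_l=\int_0^\infty(\operatorname{tr}K^+-\operatorname{tr}K)\,du .
$$
On the complementary event, the truncated error is at most $1\le\zeta/c_0$. Taking expectations completes the proof. ∎

## 5 The sampling threshold

In this section we prove Theorem 3.5. Let $V_s=\varepsilon\dot X_{\varepsilon^2s}$ and $L=\Delta/\varepsilon^2$, so that $L\to\infty$ and $\varepsilon\sqrt L\le1$. Write $h=-JA^{-1}e_1$, and consider for $z\in[0,1]$ the equation
$$
dV=\big(-AV+zQ(V)-z^2(e_1\cdot V)A^{-1}e_1\big)\,ds+\sqrt2\,dB,\qquad Q(v)=J\big((e_1\cdot v)v-e_1\big), \tag{5.1}
$$
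where $B$ is a Brownian motion. In model 0, $V$ solves (5.1) with $z=0$ and $V_0\sim\mathcal N(0,I)$. In model 1, we differentiate $V=\varepsilon h+g(X)Y$ and use that $g$ is orthogonal and commutes with $A$. This gives (5.1) with $z=\varepsilon$ and $V_0\sim\mathcal N(\varepsilon h,I)$.

For every $z$, the process $\widetilde V=V-zh$ satisfies
$$
d|\widetilde V|^2=(4-2|\widetilde V|^2)\,ds+2\sqrt2\,\widetilde V\cdot dB .
$$
Thus there is no explosion, and all moments of $V_s$ are bounded uniformly in $s$ and $z$.

### 5.1 Estimates on one sampling interval

Let $\mathbb P_z$ be the law of (5.1) with $V_0\sim\mathcal N(0,I)$. Iterating the variation of constants formula gives, for each $m$,
$$
V_s=\sum_{i\le m}z^iV_s^{(i)}+O(z^{m+1}) \tag{5.2}
$$
in every $L^p$, uniformly in $s$. Here $V^{(0)}$ is the stationary Ornstein–Uhlenbeck process, and $V^{(1)}_s=\int_0^se^{-A(s-t)}Q(V_t^{(0)})\,dt$.

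By induction, each $V^{(i)}_s$ is a Gaussian polynomial of degree at most $i+1$ with uniformly bounded moments. It also forgets the past: resampling $V_0$ and the noise before time $t\le s$ changes it by $O(e^{-(s-t)/2})$ in every $L^p$. The process $V^{(1)}$ is centered because $Q(V^{(0)})$ is, and $V^{(2)}$ is centered because it is odd. Therefore, for bounded $\varphi$ and any $t_0\geq 0$,
$$
L^{-1/2}\int_0^L\varphi(s/L)V^{(i)}_{t_0+s}\,ds=\begin{cases}O(1),&i\le2,\\O(\sqrt L),&i\ge3.\end{cases} \tag{5.3}
$$
This holds in $L^2$, and hence in every $L^p$ by hypercontractivity.

Let $\theta=\Delta/\delta\in(0,1]$, $\varphi_1=1$ and $\varphi_2(t)=(e^{\theta t}-1)/\theta$. Define
$$
F=\Big(V_0,\ V_L,\ L^{-1/2}\int_0^L\varphi_1(s/L)V_s\,ds,\ L^{-1/2}\int_0^L\varphi_2(s/L)V_s\,ds\Big).
$$
The Gram matrix $\mathsf G$ of $\varphi_1,\varphi_2$ in $L^2(0,1)$ is bounded above and below uniformly in $\theta$. Under $\mathbb P_0$, the vector $F$ is centered Gaussian with covariance $\operatorname{diag}(I,I,\mathsf G\otimes(A^{-1}+A^{-\top}))+o(1)$. It is therefore uniformly nondegenerate for large $L$.

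**Lemma 5.1.** *Let $\Lambda$ be the density of the law of $F$ under $\mathbb P_\varepsilon$ with respect to its law under $\mathbb P_0$. For small $\varepsilon$,*
$$
\mathbb E_0(\sqrt\Lambda-1)^2\le c\,\varepsilon^4/\Delta .
$$

*Proof.* Let $D_z=d\mathbb P_z/d\mathbb P_0$ be the Girsanov density on $[0,L]$. Under $\mathbb P_z$, the derivative $\partial_z\log D_z$ is a stochastic integral of size $O(\sqrt L)$ in every $L^p$, and the higher derivatives of $\log D_z$ are $O(L)$. Hence $\mathbb E_0|\partial_z^mD_z|\le c_mL^{m/2}$. Choose $m\ge8/a$. Taylor's formula and conditioning on $F$ give
$$
\Lambda=1+\sum_{i=1}^{m-1}\varepsilon^i\pi_i(F)+r,\qquad\mathbb E_0|r|\le c\Delta^{m/2}\le c\varepsilon^4,
$$
where $\pi_i(F)=\mathbb E_0[\partial_z^iD_z|_{z=0}\mid F]/i!$ is a polynomial of degree at most $3i$. Since $(\sqrt\Lambda-1)^2\le\min(|\Lambda-1|,|\Lambda-1|^2)$, we obtain
$$
\mathbb E_0(\sqrt\Lambda-1)^2\le c\sum_{i=1}^{m-1}\varepsilon^{2i}\|\pi_i\|_2^2+c\varepsilon^4. \tag{5.4}
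$$

*The terms $i\ge2$.* The number $\|\pi_i\|_2^2$ is the coefficient of $z^i$ in the expansion of $\mathbb E_z[\pi_i(F)]$. Let $F^{(j)}$ denote $F$ evaluated on $V^{(j)}$. By (5.2), this coefficient is a linear combination of terms
$$
\mathbb E\,\nabla^k\pi_i(F^{(0)})[F^{(j_1)},\dots,F^{(j_k)}],\qquad j_1+\dots+j_k=i,\quad j_1,\dots,j_k\ge1 .
$$
Nondegeneracy and equivalence of norms on polynomials of bounded degree give $\|\nabla^k\pi_i\|_2\le c\|\pi_i\|_2$. At most $\lfloor i/3\rfloor\le i-2$ of the indices exceed two. By (5.3), $\|\pi_i\|_2\le cL^{(i-2)/2}$, and so $\varepsilon^i\|\pi_i\|_2\le c\varepsilon^2$.

*The term $i=1$.* The score $\mathcal S=2^{-1/2}\int_0^LQ(V_s)\cdot dB_s$ lies in the third Wiener chaos under $\mathbb P_0$. Hence $\|\pi_1\|_2\le c\max|\mathbb E_0[\mathcal Sf_1f_2f_3]|$, where the $f_i$ range over the components of $F$. Put $c_i(s)=\mathbb E_0[f_iV_s]$, and let $d_i(s)$ be the deterministic integrand of $f_i$ with respect to $dB_s$. Wick's formula gives
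$$
\mathbb E_0[\mathcal Sf_1f_2f_3]=2^{-1/2}\sum_{(i,j,k)}\int_0^L(e_1\cdot c_i)\,(Jc_j\cdot d_k)\,ds .
$$
Up to constants, $|c_i|$ and $|d_i|$ are bounded by $e^{-s}$ for a component of $V_0$, by $e^{-(L-s)}$ for a component of $V_L$, and by $L^{-1/2}$ otherwise. The integrals are therefore $O(L^{-1/2})$, except possibly in two cases.

- If all three components come from $V_0$, then $d_k=0$.
- If all three come from $V_L$, then $d_k=\sqrt2c_k$. The terms $(i,j,k)$ and $(i,k,j)$ cancel, because $J$ is antisymmetric.

Thus $\|\pi_1\|_2\le cL^{-1/2}$, and (5.4) is at most $c(\varepsilon^2/L+\varepsilon^4)\le c\varepsilon^4/\Delta$. ∎

### 5.2 Proof of Theorem 3.5

Let $n_T=\lfloor T/\Delta\rfloor$.

(i) We use a standard argument with the Hellinger process, see [6, Chapter V]. Let $F_j$ be the vector $F$ computed on $[(j-1)L,jL]$. Since $X_t-Z_t^\delta=\int_0^te^{-(t-s)/\delta}\dot X_s\,ds$, the observations are a function of $V_0,F_1,\dots,F_{n_T}$, and this function is the same in both models.

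By the Markov property, the likelihood ratio of these variables is $\prod_{j=0}^{n_T}\Lambda_j$. Here $\Lambda_0$ is the ratio of the initial densities and $\Lambda_j=\Lambda(F_j)$ for $j\ge1$. Model 0 has a stationary velocity, so Lemma 5.1 gives
$$
\mathfrak h:=\sum_{j=0}^{n_T}\mathbb E_0(\sqrt{\Lambda_j}-1)^2\le c\varepsilon^2+c\,T\varepsilon^4/\Delta^2\to0 .
$$
Conditionally on the past, $\sqrt{\Lambda_j}-1$ and $-\frac12(\sqrt{\Lambda_j}-1)^2$ have the same mean. Stop the product $\prod_j\sqrt{\Lambda_j}$ when it first exceeds $2$. By its Doob decomposition, the stopped product differs from $1$ by at most $\mathfrak h+2\sqrt{\mathfrak h}$ in $L^1$. The likelihood ratio therefore tends to $1$ in probability, and in $L^1$ by Scheffé's lemma. This proves (i).

(ii) Consider the normalized increments and their third moment,
$$
\Xi_j=\frac{e_1\cdot(X_{j\Delta}-X_{(j-1)\Delta})}{\sqrt\Delta}=L^{-1/2}\int_{(j-1)L}^{jL}e_1\cdot V_s\,ds,\qquad\mathcal Z=\frac1{n_T}\sum_{j=1}^{n_T}\Xi_j^3 .
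$$
In model 0, the variables $\Xi_j^3$ are centered and have uniformly summable covariances. Hence $\mathcal Z=O(n_T^{-1/2})$ in $L^2$.

In model 1, the initial mean $\varepsilon h$ adds $e^{-As}h$ to $V^{(1)}$ and an exponentially decaying term to $V^{(2)}$, so (5.2) and (5.3) still hold. They give $\Xi_j=\Xi_j^{(0)}+\varepsilon\Xi_j^{(1)}+O(\varepsilon^2)$ in every $L^p$. By the forgetting property,
$$
\mathcal Z=\frac{3\varepsilon}{n_T}\sum_j\mathbb E\big[(\Xi_j^{(0)})^2\,\Xi_j^{(1)}\big]+O(n_T^{-1/2}+\varepsilon^2).
$$
The term $e^{-As}h$ contributes $O(\varepsilon L^{-1/2}/n_T)$ to the first term on the right, and we omit it.

Let $\mathcal I=\sqrt L\,\Xi_j^{(0)}$ and $q_s=\mathbb E[\mathcal IV_s^{(0)}]$. By Wick's formula, $\mathbb E[\mathcal I^2Q(V_s^{(0)})]=2(e_1\cdot q_s)Jq_s$. The vector $q_s$ is bounded, and so $\mathbb E[\mathcal I^2V_s^{(1)}]$ is bounded as well. Inside the $j$th interval, $q_s$ equals $2e_1/(1+\gamma^2)$ up to an error which is exponentially small in the distance from the endpoints. On this interval,
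$$
\int V_s^{(1)}\,ds=A^{-1}\Big(\int Q(V_s^{(0)})\,ds-V^{(1)}_{jL}+V^{(1)}_{(j-1)L}\Big).
$$
Since $e_1\cdot A^{-1}Je_1=\gamma/(1+\gamma^2)$, we obtain, uniformly in $j$,
$$
\mathbb E\big[(\Xi_j^{(0)})^2\,\Xi_j^{(1)}\big]=\frac{8\gamma}{(1+\gamma^2)^3}L^{-1/2}+O(L^{-3/2}).
$$
Now $\varepsilon L^{-1/2}=\varepsilon^2/\sqrt\Delta$. This dominates $\varepsilon^2$ because $\Delta\to0$, and it dominates $n_T^{-1/2}$ because $T\varepsilon^4/\Delta^2\to\infty$. Hence $\sqrt\Delta\,\varepsilon^{-2}\mathcal Z$ converges in probability to $0$ in model 0, and to $24\gamma/(1+\gamma^2)^3\ne0$ in model 1. This proves (ii). ∎

## 6 Conclusion

The split of the effective drift into the original drift and the Lévy area correction is lost in the white noise limit, but it remains accessible in the data as $\varepsilon\to0$. Filters whose width is comparable with the correlation time recover both terms, without a parametric form for $h$ or $g$ and without observing the noise. The two models of Example 2.3 show that data with step $\Delta\gg\varepsilon^2$ require an observation time at least of order $\Delta^2/\varepsilon^4$.

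The analysis has some limitations. It uses periodic coefficients, Gaussian noise and a known bound on the dimension of the noise. The constant in Theorem 3.3 depends on the model and on the point, and we have not shown that it stays bounded near the exceptional covariances of Proposition 4.3. We have neither optimized the number of filters nor tested the estimator numerically. Finally, the threshold in Theorem 3.5 is sharp for one pair of models, and for the whole class it is only a lower bound. Whether hidden noise components make coarse observations even less informative remains open.
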